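# The Complexity of Goal-Oriented Status Updating When the Receiver Keeps Old Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In remote inference, the error of a predictor need not increase with the Age of Information (AoI) of its input. An old packet can therefore be worth more than the newest one. We study the scheduling of one source over a stop-and-wait link with Markovian two-way delay, when the receiver caches its last $m$ packets and gives the best of them to the predictor. If the error table and the delay laws have total length $n$, an optimal policy can be computed in time $n^{O(m)}$. We prove, with no complexity assumption, that worst-case time $n^{\Omega(m)}$ is necessary for every sufficiently large $m$. This holds even for one decision of a deterministic stationary policy whose error is within a finite factor of the optimum. With an unlimited cache, deciding whether zero error is attainable is EXPTIME-complete already for a two-state delay chain, and PSPACE-complete for i.i.d. delay. We then consider the reduction in error relative to having no data. For an unlimited cache, on networks with bounded round-trip ratio and bounded hitting times, we give a polynomial-time scheduler that secures a fraction $1-1/\mathrm e-\eta$ of the optimal reduction, for any fixed $\eta>0$. Under the Exponential Time Hypothesis, no polynomial-time algorithm can certify a constant fraction above $1-1/\mathrm e$, even with constant delay.

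## I. Introduction

A digital twin or remote controller must infer the present value of a target from data that crossed a network some time ago. Goal-oriented communication chooses those data, and their transmission times, to minimize the inference error. A central finding in this area is that the error can be a non-monotonic function of AoI, for instance when the target lags the source or is nearly periodic [2].

Arı, Shisher, Sun, and Uysal [1] solved the resulting scheduling problem for networks with Markovian delay in both directions. For a constant packet length, their optimal scheduler is a closed-form index-based threshold policy. Their receiver, like those in [2], [3], uses only the most recently delivered packet.

This restriction is harmless when packets are fresh and equally long and the error increases with age. With a non-monotonic error it can be costly, because a packet may be replaced just before it becomes useful. The natural remedy is to keep old packets and, in each slot, use the one with the smallest tabulated error. This needs neither retraining nor a change in the network. Section V gives a simple auto-regressive (AR) source for which it more than halves the error.

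How should the transmitter schedule for such a receiver? One might hope for a modified index. We show that no efficiently computable index policy is optimal in general, and we identify what can be achieved instead. The contributions are as follows.

- We determine the cost of exact scheduling as a function of the cache depth $m$. It is $n^{\Theta(m)}$ in the worst case, for all sufficiently large $m$ (Theorem 1). The lower bound is unconditional. It uses one source, unit-length packets, and two delay states. It also applies to each deterministic stationary rule that stays within a finite factor of the optimal error.
- We show that delay memory affects the complexity. With an unlimited cache, the zero-error problem is PSPACE-complete for i.i.d. delay and EXPTIME-complete for Markovian delay (Theorem 1).
- For an unlimited cache, on networks with bounded round-trip ratio and hitting times, we give a polynomial-time $(1-1/\mathrm e-\eta)$-approximation of the optimal error reduction. It chooses freshness, length, and timing jointly. Under the Exponential Time Hypothesis (ETH), the constant $1-1/\mathrm e$ is optimal (Theorem 2).

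The lower bounds are worst-case statements, and the error tables that prove them are highly irregular.

### A. Related Work

Optimal waiting for monotonic age penalties was studied in [4]. Non-monotonic errors and selection from a buffer are treated in [2], packet length in [3], and Markovian two-way delay in [1]. The last of these is closest to our setting and corresponds to $m=1$. The published hardness results for AoI that we know of are NP-hardness results involving many links or many cached contents [5], [6]. Unconditional intractability is known for the control of queueing networks [7].

When the error takes only the values 0 and 1, our problem is one of covering the time axis by translates of a finite set. Optimal coverings of the integers can be found from an exponentially large graph [8].

Our proofs use several established ideas. Theorem 1 draws on alternation [9], periodic constraint problems [10], tiling games [11], and fixed-polynomial lower bounds for games [12]. The rounding in Theorem 2(a) is the standard one from stochastic submodular maximization [13]. Theorem 2(b) adapts Feige's multi-prover reduction for maximum coverage [14], with a square-root-size reduction from ETH in the spirit of [15]. The difficulty here is that all packets age according to the same table. Every constraint must therefore be invariant under shifts of time, and the scheduler can imitate a long delay simply by waiting.

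## II. System Model

We use the model of [1] and add a cache at the receiver. Time is slotted, and the transmitter buffers the last $B$ samples of a source $V_t$. Packet $i$ is sent in slot $S_i$. It contains $l_i$ consecutive samples, the freshest of which was generated in slot $S_i-b_i$, where $b_i\ge0$ and $b_i+l_i\le B$.

### A. Communication Network Model

Packet $i$ is delivered in slot $D_i=S_i+T_i$, and its acknowledgment (ACK) arrives in slot $A_i=D_i+F_i$. The next packet is sent in slot $S_{i+1}=A_i+\tau_{i+1}$, where $\tau_{i+1}\in\{0,1,\dots,\infty\}$ is a waiting time.

The delay states $C_i$ form an ergodic Markov chain on $N$ states, with one transition per packet. Given $C_i$ and $l_i$, the delays $T_i,F_i\ge1$ are bounded and are independent of each other and of the past. The ACK reports $C_i$. Initially the link is idle and the delay state is known.

### B. Inference Error with a Cache

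Let $\varepsilon(\delta,l)\in[0,1]$ be the expected error in inferring the target $Y_t$ from a packet of age $\delta$ and length $l$. The error with no data is normalized to 1. We assume that $\varepsilon(\delta,l)=1$ for $\delta\ge W$, and we call packets of such ages *expired*.

A receiver of depth $m\in\{1,2,\dots,\infty\}$ incurs the error

$$\varepsilon^{(m)}(t)=\min_i\ \varepsilon(t-S_i+b_i,\,l_i),\tag{1}$$

where $i$ ranges over the last $m$ packets delivered by slot $t$. An empty minimum equals 1.

An *instance* lists the table $\varepsilon$, the transition matrix, and the delay distributions, entry by entry, as rational numbers. Its length $n$ therefore bounds $W$, $B$, $N$, and each delay.

An instance is *binary* if $B=1$, $T_i=1$, and $\varepsilon(\delta,1)$ equals 0 on a set $\mathcal A$ of ages and 1 elsewhere. Slot $t$ is then *covered* if $t-S_i\in\mathcal A$ for some $i$. A *two-state instance* is a binary instance in which $C_i\in\{0,1\}$ determines $F_i$, and

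$$p_{00}=p_{01}=\tfrac12,\qquad p_{10}=1.\tag{2}$$

### C. Structure of the Scheduling Policy

As in [1], policies are causal and do not use the signal values. The set $\Pi$ of all such policies includes randomized and history-dependent ones.

The *state* at an ACK consists of the last delay state and the ordered list of ages and lengths of the last $\min\{m,W\}$ packets. Expired or missing packets are recorded as blanks. A *stationary policy* is a deterministic map from states to actions $(\tau,b,l)$. A *scheduling rule* is an algorithm that computes the action of such a policy from the instance and the state. Index-based threshold policies are of this form. Algorithms are deterministic multitape Turing machines.

## III. Co-design with a Cache: Exact Scheduling

### A. Problem Formulation

The problem is

$$\varepsilon^{(m)}_{\rm opt}=\inf_{\pi\in\Pi}\limsup_{T\to\infty}\frac1T\,\mathbb E_\pi\Big[\sum_{t=0}^{T-1}\varepsilon^{(m)}(t)\Big].\tag{3}$$

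A rule *has a finite ratio* if, on each instance, its average error is at most some finite multiple of $\varepsilon^{(m)}_{\rm opt}$. The multiple may depend on the instance.

### B. Complexity of (3)

**Theorem 1.** *There is an absolute constant $c>0$ for which the following hold.*

*(a) The value (3) and an optimal stationary policy can be computed in time $n^{O(\min\{m,n\})}$.*

*(b) Let $m$ be a sufficiently large fixed integer. On two-state instances, no algorithm running in time $O(n^{cm})$ decides whether $\varepsilon^{(m)}_{\rm opt}=0$. No scheduling rule running in time $O(n^{cm})$ has a finite ratio on these instances.*

*(c) Deciding whether $\varepsilon^{(\infty)}_{\rm opt}=0$ is EXPTIME-complete, even for two-state instances. For $m=\infty$, no polynomial-time scheduling rule has a finite ratio on these instances.*

*(d) For i.i.d. delay $(N=1)$, deciding whether $\varepsilon^{(\infty)}_{\rm opt}=0$ is PSPACE-complete. Hardness holds for binary instances with constant delay.*

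*Proof Sketch.* The upper bounds follow from a finite Markov decision process. The lower bounds take three steps.

**Step 1:** We read the gaps between transmissions as letters. A table can force any prescribed relation among the current letter, the preceding letter, and the letter $k$ places earlier.

**Step 2:** Such a relation simulates an alternating Turing machine whose tape is stored in the last $k$ gaps. The scheduler makes the existential moves and the network makes the universal ones. Under (2), long delays never occur twice in a row, so a scheduler that fakes one can be caught at the next packet.

**Step 3:** The time hierarchy theorem turns this simulation into unconditional lower bounds.

The full proof is in Appendices A and B. ∎

Part (b) shows that the exponential dependence on cache depth belongs to the problem itself, and cannot be removed by simplifying the Bellman equation. However, the positive errors in this construction are extremely small. We next consider errors of constant size.

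## IV. Co-design with a Cache: Approximate Scheduling

### A. Problem Formulation

Let $m=\infty$. The *gain* of a policy is one minus its average error, and the optimal gain is

$$\Gamma_{\rm opt}=1-\varepsilon^{(\infty)}_{\rm opt}.\tag{4}$$

A *$\rho$-approximation algorithm* outputs a policy and a number $\Gamma\ge\rho\,\Gamma_{\rm opt}$ such that the policy has gain at least $\Gamma$.

Let $R_{\min}$ and $R_{\max}$ be the smallest and largest possible round-trip times $T_i+F_i$, over all states and lengths. For positive integers $\kappa$ and $H$, a network is *$(\kappa,H)$-bounded* if $R_{\max}\le\kappa R_{\min}$ and the expected number of transitions needed to reach any delay state from any other is at most $H$. The delays themselves may be arbitrarily large. A network with constant delay is $(1,1)$-bounded.

ETH asserts that 3SAT formulas with $s$ clauses cannot be decided in time $2^{o(s)}$ [16].

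### B. Approximability of (4)

**Theorem 2.** *Fix $\kappa$, $H$, and $0<\eta<1/(2\mathrm e)$.*

*(a) On $(\kappa,H)$-bounded networks, there is a polynomial-time $(1-1/\mathrm e-\eta)$-approximation algorithm. Its randomized policy takes polynomial expected time per decision.*

*(b) Under ETH, no polynomial-time algorithm distinguishes*

$$\varepsilon^{(\infty)}_{\rm opt}\le\eta\qquad\text{from}\qquad\varepsilon^{(\infty)}_{\rm opt}\ge 1/\mathrm e-\eta,$$

*even for binary instances with constant delay. Hence, under ETH, no constant $\rho>1-1/\mathrm e$ admits a polynomial-time $\rho$-approximation on $(\kappa,H)$-bounded networks.*

*Proof Sketch.* For (a), divide time into blocks that each hold a bounded number of packets. A guard interval steers the delay chain to a chosen state, so that blocks can be run independently. A linear program chooses the plan for one block, and independent repetition retains a fraction $1-1/\mathrm e$ of its value.

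For (b), we construct tests on $k$ values. For a satisfiable formula, some *linear* labeling makes all $k$ values agree in almost every test. Otherwise, *every* labeling makes them distinct in almost every test. Linearity allows the labeling to be encoded in transmission times in a way that survives time shifts. Packets that agree cover complementary fractions $1/k$ of the slots. Packets that disagree cover independent fractions, which leaves about $(1-1/k)^k$ uncovered.

The full proof is in Appendices C and D. ∎

The degree of the polynomial in (a) is $O(\kappa H/\eta^2)$, so the algorithm is not practical at high accuracy.

## V. Model-Based Evaluation

### A. The Benefit of a Cache

Let $V_t=Y_t$ be the unit-variance Gaussian process $Y_t=0.9Y_{t-10}+Z_t$, where $Z_t$ is white noise. This is a simplified form of the AR(10) example in [1]. Take unit-length packets, $T_i=1$, and $F_i=2$. The mean squared error is $1-0.81^{\delta/10}$ when $10$ divides $\delta$, and 1 otherwise.

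For $m=1$, each packet is used for $x\ge3$ consecutive slots and is useful in at most $\lceil x/10\rceil\le x/3$ of them. Every scheduler therefore has error at least $1-0.81/3=0.73$, whatever its buffer size.

For $m=10$, zero-wait transmission of fresh samples always leaves a cached packet of age 10, 20, or 30, each for one third of the time. The error is $1-(0.81+0.81^2+0.81^3)/3<0.34$.

### B. Gaussian Sources for the Hard Instances

Every binary table comes from a stationary Gaussian source. Let $Z_t$ be standard white Gaussian noise, and put $Y_t=Z_{t-W}$ and $V_t=(Z_{t-W+a})_{a\in\mathcal A}$. A packet reveals $Y_t$ if its age is in $\mathcal A$, and the other packets are jointly independent of $Y_t$. Combining packets is then no better than (1), so the lower bounds persist for a receiver that combines its cached packets optimally.

Scalar AR processes are also hard.

**Corollary 1.** *Let $V_t=Y_t$ be a stable scalar Gaussian AR process with rational parameters. Take squared loss, $B=1$, an unlimited cache, and the delay chain (2). It is EXPTIME-hard to decide whether the optimal average error equals $\min_{\delta\ge1}\varepsilon(\delta,1)$.*

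*Proof.* Given a two-state instance with nonempty $\mathcal A$, put $\rho=1/(4W)$. Prescribe correlations $r(0)=1$ and $r(\delta)=\rho\,\mathbf 1\{\delta\in\mathcal A\}$ for $1\le\delta\le W$. The Toeplitz matrix has off-diagonal row sums at most $1/4$, so it is positive definite. The Yule–Walker equations give a stable AR($W$) process with these correlations. Its coefficient vector has $\ell_1$-norm at most $\frac43\cdot\frac14=\frac13$, so induction gives $|r(\delta)|\le\rho/3$ for $\delta>W$.

Since $\varepsilon(\delta,1)=1-r(\delta)^2$, the error is $1-\rho^2$ in covered slots and at least $1-\rho^2/9$ in the others. Theorem 1(c) applies. ∎

## VI. Conclusion

A receiver cache can reduce a non-monotonic inference error substantially, but it makes optimal scheduling provably intractable in the worst case. For an unlimited cache on $(\kappa,H)$-bounded networks, the approximation threshold for the error reduction is $1-1/\mathrm e$, assuming ETH. We do not know whether this ratio is attainable for arbitrary Markovian networks, or how hard the problem is for error curves with few local minima.

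## Appendix A: Upper Bounds in Theorem 1

Symbols introduced in an appendix are local to it.

A packet that is not among the last $W$ delivered has expired, so all depths $m\ge W$ are equivalent. Form a slot-by-slot Markov decision process from the state of Section II-C. While the link is busy, add the parameters, delay state, delays, and elapsed time of the outstanding packet. There are $n^{O(\min\{m,W\})}$ states. Decisions occur only when the link is idle, and the transmitter then knows the whole state.

A finite average-cost Markov decision process has an optimal deterministic stationary policy. Linear programming finds one, together with its value, in polynomial time [17, Ch. 9]. The idle dynamics are deterministic, so this policy is stationary in our sense. This proves (a) and membership in EXPTIME.

Call a state *safe* for a stationary policy if the error is zero in all subsequent slots, along every possible sequence of delays.

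**Observation.** *A stationary policy with zero average error has a reachable safe state.*

Indeed, no reachable state can prescribe infinite waiting. The states at ACKs thus form a finite Markov chain with bounded epoch lengths. Every transition in a reachable recurrent class has positive frequency within that class, so it must incur zero error.

Now let $N=1$ and $m=\infty$. Consider the deterministic system in which both delays always take their largest values for the chosen length. If $\varepsilon^{(\infty)}_{\rm opt}=0$, following these delays from a safe state gives a cycle of zero-error transitions.

Conversely, such a cycle defines a periodic schedule. This schedule is feasible under the actual delays, and no packet arrives later than in the cycle. Since the cache is unlimited, the error is eventually zero.

States have polynomial length, and waits on a zero-error cycle are at most $W$. The cycle can therefore be found in nondeterministic polynomial space. Savitch's theorem gives membership in PSPACE. ∎

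## Appendix B: Lower Bounds in Theorem 1

**Step 1: Constraints from a table.** Let $k\ge3$, $L\ge2$, and $\mathcal G\subseteq\{0,\dots,L-1\}^3$. For a schedule with gaps at least $R$, write $x_i=S_i-S_{i-1}-R$. Call $i$ *legal* if $x_{i-k},\dots,x_i<L$ and $(x_{i-k},x_{i-1},x_i)\in\mathcal G$.

**Lemma 1.** *In time polynomial in $k$ and $L$, one can construct $R$ and $\mathcal A\subseteq\{1,\dots,(k+2)R-1\}$ such that the following hold for every schedule with gaps at least $R$.*

*(i) If $i$ is legal and $x_{i+1}<L$, every slot in $(S_i,S_{i+1}]$ is covered by one of the packets $i-k-1,\dots,i$.*

*(ii) If all slots after $S_p$ are covered, every $i\ge p+2k+2$ is legal.*

*Proof.* Let $\mathcal J=\{1,2,k,k+1\}$ and $E=\{0,\dots,(k+1)L\}$. Call $z\in E^{\mathcal J}$ *bad* if $(z_{k+1}-z_k,\ z_2-z_1,\ z_1)\notin\mathcal G$. List the bad tuples as $z^1,\dots,z^h$, and put

$$P=4h|E|,\qquad G=(k+2)(L+P),\qquad R=(h+1)G.$$

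The set $\mathcal A$ consists of the *base ages*

$$\{1,\dots,R+L-1\}\setminus\{G,2G,\dots,hG\}$$

and the at most $P$ *patch ages*

$$jR+rG+u,\qquad j\in\mathcal J,\quad 1\le r\le h,\quad u\in E\setminus\{z^r_j\}.$$

For a given $i$, put $z_j=x_i+\dots+x_{i-j+1}$, with $z_0=0$. In slot $S_i+u$, packet $i-j$ has age $jR+z_j+u$. Also,

$$(z_{k+1}-z_k,\ z_2-z_1,\ z_1)=(x_{i-k},x_{i-1},x_i).$$

(i) Packet $i$ covers every slot in question except the slots $S_i+rG$. The tuple $(z_j)_{j\in\mathcal J}$ lies in $E^{\mathcal J}$ and is not bad. It therefore differs from $z^r$ in some coordinate $j$, and packet $i-j$ covers $S_i+rG$.

(ii) There are infinitely many packets, since $\mathcal A$ is finite. Suppose that $x_{i+1}\ge L+P$ for some $i\ge p$. The $P+1$ slots starting at $S_i+R+L$ can then be covered only through patch ages. Each patch age covers at most one of them, because transmissions are at least $R>P$ apart. This is a contradiction, so $x_{i+1}<L+P$ for all $i\ge p$.

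For $i\ge p+k+1$ and $j\le k+1$, it follows that $z_j+L<G$. Suppose that $x_{i+1}\ge L$. In slot $S_i+R+L$, packet $i-j$ has age $(j+1)R+z_j+L$. This exceeds every base age. Its remainder modulo $R$ is less than $G$, so it is not a patch age. Earlier packets are too old, and later ones have nonpositive age. Hence $x_{i+1}<L$.

Finally, let $i\ge p+2k+2$, so that $x_{i-k},\dots,x_i<L$. Suppose that $(z_j)_{j\in\mathcal J}=z^r$. Packet $i$ does not cover slot $S_i+rG$. For $1\le j\le k+1$, packet $i-j$ has age $jR+rG+z_j$, with $z_j<G$. This age is in $\mathcal A$ only if $j\in\mathcal J$ and $z_j\ne z^r_j$. The slot is therefore uncovered, a contradiction. ∎

**Step 2: Simulation of a machine.** Fix an alternating Turing machine $\mathcal V$ with read-only input, one binary work tape, and two choices at each move.

**Lemma 2.** *Let $k\ge3$, and let $q\ge2$ be a power of two. Suppose that, on input $y$, every path of $\mathcal V$ uses at most $k\log_2q$ work squares and halts within $q^k$ moves. In time $(|y|kq)^{O(1)}$, one can construct a two-state instance with the following properties for all $k+2\le m\le\infty$.*

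*(i) $\varepsilon^{(m)}_{\rm opt}=0$ if and only if $\mathcal V$ accepts $y$.*

*(ii) Suppose the first move is existential. There is a state $s^*$, computable in the same time, at which every stationary zero-error policy specifies a first move from which $\mathcal V$ accepts.*

*If $\mathcal V$ has no universal moves, (i) also holds with constant delay.*

*Proof.* A *letter* has three fields:

- a *declared bit*;
- a *cell*, holding $\log_2q$ tape squares and one base-$q$ clock digit;
- a *control*, holding a position in $\{1,\dots,k\}$, a mode (reset or run), the state and head positions of $\mathcal V$, a carry bit, and a flag recording whether $\mathcal V$ has moved in the current sweep.

Number the letters $0,\dots,L-1$ so that those with declared bit 1 form the upper half. Then $L=(|y|kq)^{O(1)}$.

Put $(x'',x',x)$ in $\mathcal G$ if two conditions hold. First, $x'$ and $x$ do not both declare 1. Second, the control and cell of $x$ arise from the control of $x'$ and the cell of $x''$ by these rules.

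1. The position advances cyclically. Positions $1,\dots,k$ form a *sweep*, during which the mode is constant.
2. In a reset sweep, all cells are zero and the remaining control fields have fixed initial values. The work head starts in cell 1. A run sweep follows.
3. A run sweep adds one to the $k$-digit clock, using the carry bit. Unless $\mathcal V$ has halted, the sweep also makes one move of $\mathcal V$, at the cell holding the work head. An existential move may take either choice. A universal move takes the choice given by the declared bit of $x$. Everything else is copied.
4. A run sweep without clock overflow is followed by another run sweep. After an overflow, a reset sweep follows if $\mathcal V$ has accepted. Otherwise no letter may follow.

Apply Lemma 1. Set $W=(k+2)R$ and $F_i=R-1+(L/2)C_i$, with the chain (2). Then

$$x_i=(L/2)\,C_{i-1}+\tau_i.\tag{5}$$

Call $x_i$ *truthful* if its declared bit equals $C_{i-1}$.

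Suppose that $\mathcal V$ accepts. The scheduler begins with a reset sweep and thereafter follows the rules. It uses truthful letters and a winning existential strategy. These letters are feasible by (5), and they never declare 1 twice in a row. All sufficiently late indices are therefore legal. Since $T_i=1$, packet $i$ is the newest delivered packet throughout $(S_i,S_{i+1}]$. Lemma 1(i) gives zero average error for $m\ge k+2$.

Conversely, suppose that $\varepsilon^{(m)}_{\rm opt}=0$. Take any stationary zero-error policy, and a history leading to a safe state. By Lemma 1(ii), all indices beyond a fixed one are legal on every possible continuation.

These letters are also truthful. If $C_{i-1}=1$, then (5) forces a declared 1. If $C_{i-1}=0$ and $x_i$ declares 1, then $C_i=1$ is possible. This forces $x_{i+1}\ge L/2$ and makes $i+1$ illegal.

Now keep the delay state at 0. Whatever the cells contain, the clock eventually overflows, so a complete reset sweep with all declared bits 0 occurs. Let $i$ be its last index. At time $A_i$, only packets $i-k,\dots,i$ are unexpired. Their ages are determined by the $k$ known letters of this sweep. Let $s^*$ be this state.

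From $s^*$, choose the delay state freely just before each universal move, and choose 0 at all other times. Successive moves are at least $k-1\ge2$ letters apart, so (2) permits every such choice. By rule 4, the policy brings $\mathcal V$ to acceptance against every sequence of universal choices. This proves (i).

The waiting time at $s^*$ is the first letter of a run sweep, and this letter records the first move. This proves (ii). Without universal moves the declared bits do not affect $\mathcal V$, and the argument for (i) works with $F_i=R-1$. ∎

**Step 3: The lower bounds.** Alternating logarithmic space equals P [9]. Apply this to the problem of simulating a machine for a number of steps given in unary, and replace the unary padding by a counter. We obtain a fixed alternating machine $\mathcal V$ and a constant $c_0$ with the following property.

On input $(\mathcal M,w,\beta,U)$, with $U\ge|\mathcal M|+|w|$ in binary, $\mathcal V$ accepts exactly when the deterministic machine $\mathcal M$ outputs the bit $\beta$ on $w$ within $U$ steps. Every path uses at most $c_0\log_2U$ squares and at most $U^{c_0}$ moves.

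Let $\mathcal V'$ guess $\beta$ existentially in its first move and then act as $\mathcal V$. Enlarge $c_0$ so that the same bounds hold for $\mathcal V'$.

Suppose that $\mathcal M$ decides $w$ within $U=q^r$ steps, where $r=\lfloor k/c_0\rfloor$. Its answer can be obtained in either of two ways:

- Apply Lemma 2(i) to $\mathcal V$ with $\beta=1$, and test whether the optimal error is zero.
- Apply Lemma 2 to $\mathcal V'$. The optimal error is zero, so a rule with a finite ratio has zero error. Its action at $s^*$ reveals the correct $\beta$.

For (b), take $k=m-2$. By the time hierarchy theorem, some language is decidable in time $O(|w|^{r-1})$ but not in time $O(|w|^{r-2})$. Let $\mathcal M$ decide it within the first bound, and let $q$ be the least power of two with $q\ge|w|$. For long inputs, both constructions apply and take time $O(|w|^{c_1})$, where $c_1$ is absolute. An $O(n^{cm})$ algorithm or rule would decide the language in time $O(|w|^{c_1}+|w|^{c_1cm})$. This is impossible for $c=1/(2c_0c_1)$ and large $m$.

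For (c), take $q=2$ and $k$ polynomial in $|w|$. The first construction proves EXPTIME-hardness. By the second, a polynomial-time rule with a finite ratio would give P = EXPTIME, which the hierarchy theorem excludes.

For (d), apply the constant-delay case of Lemma 2 to a deterministic polynomial-space machine, again with $q=2$ and polynomial $k$. ∎

## Appendix C: Proof of Theorem 2(a)

Put $q=\lceil2/\eta\rceil$, $M_0=(qH+1)R_{\max}$, and $M=qM_0$. Divide time into blocks of $M$ slots. The first $M_0$ slots of a block form its *guard*, and the rest are *active*. Packet $i$ *offers* each slot $t\ge D_i$ the gain $1-\varepsilon(t-S_i+b_i,l_i)$. The gain of a slot is its best offer.

**Step 1: A linear program.** A *block plan* first chooses a delay state $c$. It then transmits during the active slots as if the link were idle and the last delay state were $c$. Its choices may be random and may depend on its own observations.

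An *outcome* $\omega$ lists $c$ and the send times, contents $(b,l)$, delay states, and delays of the plan's packets. There are at most $\lceil M/R_{\min}\rceil=O(\kappa H/\eta^2)$ packets, so there are polynomially many outcomes.

The outcome distributions of block plans form a polytope $\mathcal P$. It has a polynomial-size description by flow conservation on the tree of observed histories. Flow splits freely at decision nodes and in the prescribed proportions at chance nodes. The unobserved forward delays are drawn at the leaves from their conditional laws.

For $0\le u<M+W$, let $v_\omega(u)$ be the best offer of outcome $\omega$ to the slot $u$ after the start of its block. Let $\Gamma_{\rm LP}$ be the maximum of

$$\frac1M\sum_{\omega,u}v_\omega(u)\,z_{\omega,u}$$

subject to

$$p\in\mathcal P,\qquad 0\le z_{\omega,u}\le p_\omega,\qquad \sum_\omega\ \sum_{u\equiv a\ (\mathrm{mod}\ M)}z_{\omega,u}\le1\quad\text{for every }a.\tag{6}$$

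**Step 2: Comparison with the optimum.** Run an optimal stationary policy, and shift the block grid by an independent uniform offset. Credit each slot's gain to one packet that attains it. Each packet is sent in a guard with probability $1/q$. Ignoring those packets leaves an average gain of at least $(1-1/q)\Gamma_{\rm opt}$.

Fix a block. Condition on the offset and on the history through the ACK of the last packet sent before the active slots. The packets sent in the active slots then follow a block plan, which waits initially if that ACK is late. By convexity, the average outcome distribution $p$ over the first $J$ complete blocks lies in $\mathcal P$.

Assign each slot that receives a positive offer from these blocks to one block making the best offer. Let $z_{\omega,u}$ be the expected fraction of the $J$ blocks that have outcome $\omega$ and are assigned their slot $u$. Then $z_{\omega,u}\le p_\omega$. Each residue class contains at most $J+W$ relevant slots, so the last sum in (6) is at most $1+W/J$. Taking a limit point as $J\to\infty$ gives

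$$\Gamma_{\rm LP}\ge(1-1/q)\,\Gamma_{\rm opt}.$$

**Step 3: Independent blocks.** Let $(p,z)$ be optimal in (6), and suppose that block outcomes are i.i.d. with law $p$. Fix a sufficiently late slot $t$ and a level $y\ge0$. The blocks that can make offers to $t$ correspond to the values $u\equiv t\pmod M$. Let $x_u=\sum_\omega p_\omega\mathbf 1\{v_\omega(u)>y\}$. The best offer exceeds $y$ with probability

$$1-\prod_{u\equiv t}(1-x_u)\ \ge\ \Big(1-\frac1{\mathrm e}\Big)\min\Big\{1,\sum_{u\equiv t}x_u\Big\}\ \ge\ \Big(1-\frac1{\mathrm e}\Big)\sum_{\omega,\,u\equiv t}z_{\omega,u}\mathbf 1\{v_\omega(u)>y\}.$$

Integrating over $y$ and averaging over $t$ gives an average gain of at least $(1-1/\mathrm e)\Gamma_{\rm LP}$.

**Step 4: Implementation.** At the start of each block, draw the plan's state $c$. Wait for any outstanding ACK. Then send unit-length packets until the delay state is $c$, stopping after at most $qH$ packets. This fits within the guard. By Markov's inequality, it succeeds with probability at least $1-1/q$, given $c$ and the past.

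On success, run the plan. On failure, remain silent and generate a fictitious outcome from the plan using private randomness. Given $c$, the outcome has the same law in both cases. Hence the outcomes are i.i.d. with law $p$, and, given all of them, each is real with probability at least $1-1/q$.

The best offer to each slot is therefore real with at least this probability. Guard packets cannot hurt, because the cache is unlimited. The policy has gain at least

$$\Gamma=(1-1/q)(1-1/\mathrm e)\,\Gamma_{\rm LP}\ \ge\ (1-1/\mathrm e-\eta)\,\Gamma_{\rm opt}.\qquad∎$$

## Appendix D: Proof of Theorem 2(b)

We use three published results.

**(F1)** [18] For every fixed $\epsilon>0$, a 3SAT formula with $s$ clauses reduces in polynomial time to $s^{1+o(1)}$ three-variable linear equations over $\mathbb F_2$. If the formula is satisfiable, some assignment satisfies a fraction at least $1-\epsilon$ of them. Otherwise no assignment satisfies more than a fraction $1/2+\epsilon$.

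**(F2)** [19] Suppose $\phi:\mathbb F_2^d\to\mathbb F_2^d$ violates $\phi(u+w)=\phi(u)+\phi(w)$ on a fraction $\gamma<1/6$ of the pairs. Then $\phi$ agrees with a linear map on a fraction at least $1-2\gamma$ of the points.

**(F3)** [20] A two-player game is a *projection game* if, given the questions, the first player's answer determines the only winning answer of the second. If such a game has value at most $1-\gamma$, its $r$-fold parallel repetition has value at most $\exp(-\Omega(\gamma^2r))$, independently of the alphabet sizes.

**Step 1: Agreement tests with linear solutions.**

**Lemma 3.** *Fix $k\ge2$ and $\zeta>0$. From a 3SAT formula with $s$ clauses, one can construct in time $2^{O(D)}$, where $D=s^{1/2+o(1)}$, a list of tests $\alpha=1,\dots,h$. Each test consists of a linear map $\chi_\alpha$ on $\mathbb F_2^D$ and vectors $a_{\alpha j},c_{\alpha j}\in\mathbb F_2^D$ for $1\le j\le k$. For a labeling $f:\mathbb F_2^D\to\mathbb F_2^D$, define the values*

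$$v_j=\chi_\alpha\big(f(a_{\alpha j})\big)+c_{\alpha j}.\tag{7}$$

*(i) If the formula is satisfiable, some linear $f$ makes $v_1,\dots,v_k$ equal for all but $\zeta h$ tests.*

*(ii) Otherwise, every $f$ makes $v_1,\dots,v_k$ pairwise distinct for all but $\zeta h$ tests.*

*Proof.* Apply (F1), with $\epsilon\le1/4$ to be chosen below. Arrange the variables as entries of a $d\times d$ matrix $X$, where $d=s^{1/2+o(1)}$. Let $\mathbb G=(\mathbb F_2^d)^3$.

A *check* is a triple $(a,\chi,c)$, where $a\in\mathbb G$, $\chi:\mathbb G\to\mathbb F_2^d$ is linear, and $c\in\mathbb F_2^d$. A map $f:\mathbb G\to\mathbb G$ passes it at $y$ if $\chi(f(y+a))+\chi(f(y))=c$. A random check has one of six equally likely types.

- In five types, $\chi(y)$ is one of $y_1,\ y_2,\ y_3,\ y_1+y_2,\ y_1+y_3$. The shift $a$ is uniform in $\ker\chi$, and $c=0$.
- In the sixth, draw an equation $\sum_{i=1}^3X_{p_iq_i}=c$. The $i$-th component of $a$ is the $q_i$-th unit vector, and $\chi(y)=\sum_i(y_i)_{p_i}$. Scalars are embedded as first coordinates.

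If $X$ satisfies a fraction $1-\epsilon$ of the equations, the linear map $f(y)=(Xy_1,Xy_2,Xy_3)$ satisfies $\chi(f(a))=c$ with probability at least $1-\epsilon$.

Conversely, suppose that some $f$ fails with probability at most $\nu$, over a uniform $y$ and a random check. Write $\approx$ for equality with probability $1-O(\nu)$ over independent uniform arguments. In the first five types, $y$ and $y+a$ are independent uniform points of a random fiber of $\chi$. Taking the most common value of $\chi\circ f$ on each fiber gives functions $A_1,A_2,A_3,A_{12},A_{13}$ with

$$f(y)\approx\big(A_1(y_1),A_2(y_2),A_3(y_3)\big),\qquad A_1(x)+A_i(u)\approx A_{1i}(x+u)\quad(i=2,3).$$

Evaluating $A_{1i}(x+u+w)$ in two ways gives

$$A_1(x+w)+A_1(x)\approx A_i(u+w)+A_i(u).\tag{8}$$

The right side does not involve $x$. Hence, for a suitable fixed $x_0$, the function $\phi(w)=A_1(x_0+w)+A_1(x_0)$ satisfies $A_1(x+w)+A_1(x)\approx\phi(w)$. Substituting $x=x_0+u$ gives $\phi(u+w)+\phi(u)\approx\phi(w)$.

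By (F2), $A_1(x)\approx Xx+b_1$ for some matrix $X$ and vector $b_1$. Fixing a suitable $u$ in (8) gives $A_i(x)\approx Xx+b_i$ for $i=2,3$. In a check of the sixth type, both $y$ and $y+a$ are uniform. It follows that $X$ satisfies a fraction $1-O(\nu)$ of the equations. Thus there is an absolute $\nu>0$ such that, for an unsatisfiable formula, every $f$ fails with probability greater than $\nu$.

Now consider the following game. Draw $y$, a check $(a,\chi,c)$, and a fair bit $\xi$. The first player receives $y+\xi a$ and answers $z\in\mathbb G$. The second receives $y$ and the check, and must answer $\chi(z)+\xi c$. The questions determine $\xi c$, because $a=0$ implies $c=0$. So this is a projection game. For an unsatisfiable formula its value is at most $1-\nu/2$. By (F3), there is a constant $r$ for which the $r$-fold repetition has value at most $\zeta/k^2$. Choose $\epsilon\le\zeta/r$.

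A test $\alpha$ consists of $r$ independent draws $(y^i,a^i,\chi^i,c^i)$ and $kr$ fair bits $\xi_{ji}$. Set

$$a_{\alpha j}=(y^i+\xi_{ji}a^i)_{i\le r},\qquad c_{\alpha j}=(\xi_{ji}c^i)_{i\le r},\qquad \chi_\alpha=\chi^1\oplus\dots\oplus\chi^r.$$

Here $D=3dr$, and values are padded with zeros to length $D$. List the tests with multiplicities, so that $h=2^{O(D)}$.

Applying the linear map above in each of the $r$ coordinates proves (i). For (ii), fix $f$ and $j\ne j'$. In the repeated game, let the first player use $f$. Let the second draw the bits $\xi_{j'i}$ privately and answer $v_{j'}$. They win exactly when $v_j=v_{j'}$, so this event has probability at most $\zeta/k^2$. A union bound completes the proof. ∎

**Step 2: The instance.** Take $k\ge3$ and $\zeta\le1/k$, with $1/\zeta$ an integer. Apply Lemma 3, repeating tests if necessary so that $h\ge4$.

Let $\mu$ be the least power of two with $\mu\ge D/\zeta$, and put $Q=\mu^D$. For $z\in\mathbb F_2^D$, define the integer $\iota(z)=\sum_{i=0}^{D-1}z_i\mu^i<Q$. For an integer $t$, let $\operatorname{par}(t)\in\mathbb F_2^D$ list the parities of the base-$\mu$ digits of $t\bmod Q$. Call $t$ *carry-free* if none of these digits equals $\mu-1$. All but a fraction $\zeta$ of the residues are carry-free, and for them

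$$\operatorname{par}(t+\iota(z))=\operatorname{par}(t)+z\quad\text{for every }z.\tag{9}$$

For each test $\alpha$ and value $v\in\mathbb F_2^D$, choose a different odd prime $p_{\alpha v}\ge kQ/\zeta$, taking the smallest ones available. Let $p_*$ be the largest chosen prime. Color the integers by

$$\sigma_{\alpha v}(u)=1+\big\lfloor k\,(u\bmod p_{\alpha v})/p_{\alpha v}\big\rfloor\in\{1,\dots,k\}.$$

Since $p_{\alpha v}\ge k^2$, each color has density at most $1/(k-1)$. Put $\theta=1-1/(k-1)$, and choose a constant integer $K\ge1$ with $\theta^K\le\zeta$. Define

$$Z=Qp_*^K/\zeta,\qquad \Lambda=Z/\zeta,\qquad P=h\Lambda,\qquad R=P-Q.$$

All four are multiples of $Q$. Let $I_\alpha=[(\alpha-1)\Lambda,\alpha\Lambda)$ and $\Upsilon(a)=(1+\iota(a))P$. The binary instance has constant round-trip time $R$ and

$$\mathcal A=\bigcup_{\alpha,j}\Big\{\Upsilon(a_{\alpha j})+u:\ u\in I_\alpha,\ \ \sigma_{\alpha v}(u)=j\ \text{ for }\ v=\chi_\alpha(\operatorname{par}(u))+c_{\alpha j}\Big\}.\tag{10}$$

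Its length and construction time are $2^{O(D\log D)}=2^{s^{1/2+o(1)}}$.

**Step 3: Satisfiable formulas.** Let $f$ be the linear map from Lemma 3(i). Transmit at the times

$$S_i=iP-\iota\big(f(\operatorname{par}(-i))\big),\qquad i\ge1.$$

All gaps are at least $R$. Consider a late slot $t=(i+1)P+u$ with $u\in I_\alpha$. Outside a set of slots of density $O(\zeta)$, the following hold: $-i$ and $u$ are carry-free, $u+Q\in I_\alpha$, and the values (7) of test $\alpha$ are equal.

By (9) and linearity, packet $i-\iota(a_{\alpha j})$ then has age $\Upsilon(a_{\alpha j})+u_j$, where $u\le u_j<u+Q$ and

$$\operatorname{par}(u_j)=\operatorname{par}(u)+f(\operatorname{par}(-i))+f(a_{\alpha j}).$$

Hence $v=\chi_\alpha(\operatorname{par}(u_j))+c_{\alpha j}$ is the same for all $j$. It depends only on $i$, $\alpha$, and $u\bmod Q$.

The coloring $\sigma_{\alpha v}$ is constant on $[u,u+Q]$ for all but $kQ\le\zeta p_{\alpha v}$ residues $u$ modulo $p_{\alpha v}$. By the Chinese remainder theorem and $Qp_*\le\zeta\Lambda$, these exceptions account for a further density $O(\zeta)$. If the constant color is $j$, then packet $i-\iota(a_{\alpha j})$ covers $t$. Therefore

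$$\varepsilon^{(\infty)}_{\rm opt}=O(\zeta).\tag{11}$$

**Step 4: Unsatisfiable formulas.** Fix any schedule with gaps at least $R$. All densities below are taken over a long horizon, with boundary errors that vanish uniformly over schedules.

The *piece* $(i,\alpha,j)$ has origin $o=S_i+\Upsilon(a_{\alpha j})$ and occupies the slots $o+I_\alpha$. Its *value* at such a slot $t$ is

$$v=\chi_\alpha(\operatorname{par}(t-S_i))+c_{\alpha j}.$$

By (10), slot $t$ is covered exactly when some piece occupying it has $\sigma_{\alpha v}(t-o)=j$. Let $\lambda(t)$ be the number of pieces occupying $t$. Each packet contributes $kh$ pieces of length $\Lambda$, so the average of $\lambda(t)$ is at most $kP/R\le k/(1-\zeta)$.

Say that $t$ *clashes* if two pieces occupying it have the same test and the same value. We claim that clashing slots have density at most $2k\zeta$.

For an integer $z$ and a residue $\varrho$ modulo $Q$, define a labeling $f_{z,\varrho}$ as follows. For each $a$, at most one send time $S$ satisfies $S+\Upsilon(a)\in[z,z+R)$. Put $f_{z,\varrho}(a)=\operatorname{par}(\varrho-S)$ if there is one, and $f_{z,\varrho}(a)=0$ otherwise.

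For each clashing slot $t$, fix two pieces that cause the clash, and let $\alpha$ be their test. Their origins differ by less than $\Lambda\le R$, so their indices $j$ differ. Both origins lie in $[z,z+R)$ for at least $R-\Lambda\ge P/2$ values of $z$. Charge $t$ to each such $z$. For these $z$, two of the values (7) of test $\alpha$ coincide under $f_{z,\,t\bmod Q}$.

For fixed $z$ and $\varrho$, Lemma 3(ii) allows at most $\zeta h$ such tests. Each has at most $k$ pieces with origins in $[z,z+R)$, and each piece has $\Lambda/Q$ slots of residue $\varrho$. Summing over $\varrho$, at most $k\zeta P$ slots are charged to any one $z$. Since every clashing slot is charged at least $P/2$ times, the claim follows.

Next, divide time into windows of length $Z$. Windows containing an endpoint of a piece have density at most $2khZ/R\le4k\zeta$. In any other window, the same $\lambda$ pieces occupy every slot. Their values depend only on $t\bmod Q$.

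Fix a residue modulo $Q$ that does not clash in such a window. The $\lambda$ pieces then use distinct primes, all coprime to $Q$. By the Chinese remainder theorem, their covering events are independent over a full period. If $\lambda\le K$, that period comprises at most $p_*^K=\zeta Z/Q$ slots of the residue class. At least a fraction $\theta^\lambda-\zeta$ of the class is therefore uncovered within the window. If $\lambda>K$, this bound is trivial.

Removing the exceptional slots and applying Jensen's inequality gives, for every schedule and hence for every policy,

$$\varepsilon^{(\infty)}_{\rm opt}\ \ge\ \Big(1-\frac1{k-1}\Big)^{k/(1-\zeta)}-O(k\zeta).\tag{12}$$

Choose $k$ large and then $\zeta$ small, both depending only on $\eta$. Then (11) is at most $\eta$ and (12) is at least $1/\mathrm e-\eta$. A polynomial-time algorithm distinguishing the two cases would decide 3SAT in time $2^{s^{1/2+o(1)}}$, contrary to ETH.

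Finally, a $\rho$-approximation outputs $\Gamma\ge\rho(1-\eta)$ in the first case and $\Gamma\le1-1/\mathrm e+\eta$ in the second. For $\rho>1-1/\mathrm e$ and sufficiently small $\eta$, it would distinguish them. ∎
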